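# Order selection for regression-based hidden Markov models with covariate-dependent transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regression-based hidden Markov model (RHMM), the coefficients of a generalized linear model switch with an unobserved state. Lin and Song estimated the order, that is, the number of distinct coefficient vectors, by a double penalized likelihood. Their consistency theorem concerns short homogeneous chains and assumes strong identifiability and a convergence rate for the estimator. We prove a finite-sample guarantee for the global maximizer, assuming known dispersion, exogenous covariates and bounded regression coefficients. The sequences may have any length, and the transitions may follow a logit model with $q$ covariates and unrestricted coefficients. No rate is assumed, and identifiability enters only through the Bhattacharyya separation from models of lower order. Consider $N$ observations, $K$ fitted states, a fixed true order, and bounded regressors of fixed dimension. The order is recovered with high probability if the tuning parameter $\lambda$ makes $N\lambda^2$ larger than a multiple of $K^2q\log N$ and smaller than a multiple of the separation, capped at $N$. A Gaussian model with three occasions, $K\ge4$, even $q$ and $K^2q\le(N/3)^{1/3}$ shows that this scale is sharp up to constants. Below it, the procedure overestimates a true order of one, and no estimator can distinguish order one from order two uniformly.

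*Keywords:* covariate-dependent transition, Group-Sort-Fuse procedure, hidden Markov model, longitudinal data, order selection.

*2020 MSC:* Primary 62M05, Secondary 62J07

## 1. Introduction

Hidden Markov models (HMMs) describe longitudinal responses whose distribution changes with an unobserved phase, such as the stage of a disease. Covariates often affect both the response within a phase and the chance of leaving it. The number of phases is seldom known and has to be estimated.

Most of the theory for this problem compares separately fitted models. For homogeneous chains without covariates, consistency is known for finite alphabets [14], for Poisson and Gaussian responses [5], for nonparametric emissions [19], and for a marginal likelihood criterion [8]. With covariate-dependent transitions, maximum likelihood is consistent under regularity conditions when the order is given [1]. Mendes [22] recently treated a BIC-type least squares criterion for smooth transition regressions and mixtures of experts, with $o(\log n)$ candidate orders.

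Double penalized methods instead fit one large model and fuse its redundant components. Chen and Khalili [7] introduced them for mixtures, and Hung et al. [15] adapted them to Gaussian HMMs. Manole and Khalili [21] developed the Group-Sort-Fuse (GSF) procedure for multidimensional parameters. They proved its consistency for independent data, a fixed upper bound on the order, and strongly identifiable components. A related method selects features in overspecified mixtures of regressions [17].

The closest work is that of Lin and Song [20], who extended GSF to the RHMM. Their Theorem 2 gives order selection consistency for $n$ sequences of fixed length from an ergodic homogeneous chain, with $\lambda_n=cn^{-1/4}\log n$. It requires strong identifiability, and it assumes that the estimated mixing measure lies within $O(n^{-1/4})$ of the truth. They left open whether the theory survives when transitions depend on covariates. Dupont et al. [11] used a variant of the method in that setting and assessed it numerically.

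In this study, we answer that question for the global maximizer, with known dispersion, exogenous covariates and bounded regression coefficients. Theorem 1 gives a finite-sample interval of tuning parameters on which the order is recovered. It covers any number of sequences of any lengths, and logit transitions with unrestricted coefficients. Its hypothesis on the true model is a separation from lower orders. Corollary 1 verifies this hypothesis in the setting of [20], under one moment condition, and so removes their assumed rate. Theorem 2 verifies it for long sequences and covariate-dependent transitions, when the response has enough support points and the regimes are visible on a positive fraction of occasions.

We also determine the scale of the penalty. For $K$ fitted states, $q$ transition covariates and bounded regressors of fixed dimension, the interval starts at $\lambda^2\asymp K^2q\log N/N$. Theorem 3 shows in a Gaussian model, for true orders one and two, that none of the factors $K^2$, $q$ and $\log N$ can be reduced. In particular, the familiar condition $\sqrt n\lambda_n\to\infty$ of [13] is insufficient in that model. We know of no earlier consistency theorem for a fusion penalty with covariate-dependent transitions, and of no such lower bound.

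Section 2 presents the model, the procedure and the guarantees. Section 3 gives the lower bounds, and Section 4 discusses limitations. Conditions and proofs are in the appendices.

## 2. Regression-based Hidden Markov Model

### *2.1. Model Description*

Subject $i\in\{1,\dots,n\}$ is observed on occasions $t\in\{1,\dots,T_i\}$, and $N=\sum_iT_i\ge2$. Each occasion carries a response $y_{it}$, a hidden state $S_{it}\in\{1,\dots,K\}$ with $K\le N$, and covariates $x_{it}\in\mathbb R^d$ and $w_{it}\in\mathbb R^q$. The covariates are exogenous, and we condition on them.

Given all states, the responses are independent. If $S_{it}=k$, then $y_{it}$ has density

$$f(y\mid\theta)=\exp\{y\theta-b(\theta)\},\qquad \theta=x_{it}^\top\beta_k,$$

with respect to a measure $\mu$ on $\mathbb R$, where $b$ is finite on $\mathbb R$. This includes the unit-variance normal, Poisson and binomial models. Each $\beta_k$ lies in $\Theta=[-R,R]^d$, with $R$ a positive integer.

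The subjects follow independent Markov chains with initial distribution $\pi$. Put $z_s=w_{it}^\top\gamma_{rs}$. The probability of moving from state $r$ to state $s$ at occasion $t$ follows either the multinomial logit or the continuation-ratio logit model:

$$P_{it}(r,s)=\frac{e^{z_s}}{\sum_{j=1}^Ke^{z_j}}\qquad\text{or}\qquad P_{it}(r,s)=\frac1{1+e^{-z_s}}\prod_{j<s}\frac1{1+e^{z_j}}. \tag{1}$$

In the second formula, the first factor is omitted for $s=K$. The array $\gamma$ ranges over $\mathbb R^{K^2q}$, and we also admit all limits of the resulting arrays $P=\{P_{it}(r,s)\}$. Taking $q=1$ and $w_{it}=1$ gives all homogeneous transition matrices.

For $\Psi=(\pi,P,\beta)$ with $\beta=(\beta_1,\dots,\beta_K)$, the hidden array $s=(s_{it})$ has law $Q$ and the data have density $F_\Psi$, where

$$Q(s)=\prod_{i}\pi_{s_{i1}}\prod_{t=2}^{T_i}P_{it}(s_{i,t-1},s_{it}),\qquad F_\Psi(y)=\sum_sQ(s)\prod_{i,t}f(y_{it}\mid x_{it}^\top\beta_{s_{it}}).$$

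We write $\ell(\Psi)=\log F_\Psi(y)$. The *order* $\operatorname{ord}(\Psi)$ is the number of distinct vectors among $\beta_1,\dots,\beta_K$. The data come from a parameter $\Psi_0$ of order $K_0$.

If the transition model has an intercept, every RHMM with $K_0\le K$ states and distinct coefficient vectors is of this form. Indeed, add $K-K_0$ states at the start of the list, and give them an existing coefficient vector and initial probability zero. Then send their intercepts to $-\infty$.

### *2.2. Order Selection via Extended GSF Procedure*

The vectors are sorted as $\beta_{(1)},\dots,\beta_{(K)}$. The rule in [20, 21] repeatedly picks the unused vector nearest to the previous one. We allow any rule that, like this one, lists equal vectors consecutively. The distances $\eta_k=\|\beta_{(k)}-\beta_{(k-1)}\|$ are called *gaps*. The objective is

$$\tilde\ell(\Psi)=\ell(\Psi)+C_K\sum_{k=1}^K\log\pi_k-\nu\sum_{k=2}^Kp_\lambda(\eta_k), \tag{2}$$

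where $C_K\ge0$ and $n\le\nu\le N$. Lin and Song take $\nu=n$, whereas $\nu=N$ is natural for long sequences.

Here $p_\lambda$ is the SCAD penalty [13] with parameter $a>2$. It is concave on $[0,\infty)$, vanishes at zero, and equals $\bar p=(a+1)\lambda^2/2$ on $[a\lambda,\infty)$. Hence

$$\bar p\,\min\{1,u/(a\lambda)\}\le p_\lambda(u)\le\bar p,\qquad \lambda^2\le\bar p\le a\lambda^2,\qquad \bar p/(a\lambda)\ge\lambda/2. \tag{3}$$

A maximum penalized likelihood estimator (MPLE) is any global maximizer $\hat\Psi$ of (2), and $\hat K=\operatorname{ord}(\hat\Psi)$. For the rule of [20], an MPLE exists if ties are broken in favor of the smallest penalty, because (2) is then upper semicontinuous on a compact set.

### *2.3. Asymptotic Properties of Order Selection*

Three quantities govern the procedure. The first is a curvature bound. With $\Theta^+=[-R-1,R+1]^d$, let $L\ge1$ satisfy

$$\sum_{i,t}\|x_{it}\|^2\sup_{v\in\Theta^+}b''(x_{it}^\top v)\le L\nu .$$

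The second measures the size of the fitted model:

$$H=K^2q\log N+Kd\log(RLNd)+C_KK\log(n+1).$$

The third is the separation from lower orders, in the Bhattacharyya divergence of the whole sample:

$$D(\Psi)=-\log\int\sqrt{F_{\Psi_0}F_\Psi},\qquad \Delta=\min\Big\{\nu,\ \inf_{\operatorname{ord}(\Psi)<K_0}D(\Psi)\Big\}.$$

For $K_0=1$, this means $\Delta=\nu$.

**Theorem 1.** *There is a constant $C_a$, depending only on $a$, with the following property. For every $z\ge0$, with probability at least $1-e^{-z}$, statements (1) and (2) below hold simultaneously for all $\lambda>0$ such that*

$$C_aL(H+z)\le\nu\lambda^2\le\frac{\Delta}{C_a(K_0+L)}. \tag{4}$$

*(1) Every MPLE has $\hat K=K_0$. It also maximizes $\ell(\Psi)+C_K\sum_k\log\pi_k$ among all parameters of order at most $K_0$.*

*(2) Every $\Psi$ with $\tilde\ell(\Psi)\ge\sup\tilde\ell-H$ has exactly $K_0-1$ gaps of length at least $a\lambda$.*

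**Remark 1.** Since the statement is simultaneous in $\lambda$, it covers any data-driven choice within (4). Part (1) shows that the SCAD penalty causes no shrinkage of the selected fit. Part (2) shows that the order can be read from an approximate maximizer.

We first apply Theorem 1 to the setting of [20]. Suppose that the subjects and their covariates $X_i=(x_{i1},\dots,x_{iT})$ are independent and identically distributed. Let $K_*$ be the smallest order of a homogeneous $K$-state parameter that reproduces the true law of a subject's responses for almost every $X_1$.

**Corollary 1.** *Let the transitions be homogeneous, let $T_i=T$ and $\nu=n$, and fix $\Psi_0,T,K,d,R$ and $C_K$. Assume that $E\sum_t\|x_{1t}\|^2\sup_{v\in\Theta^+}b''(x_{1t}^\top v)<\infty$. If $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$, then almost surely $\hat K=K_*$ for all large $n$.*

Suppose that finite mixtures of the regression densities are identifiable and that every true coefficient vector has positive initial probability. Then the law of $y_{11}$ already forces $K_*=K_0$. Corollary 1 thus gives the conclusion of Theorem 2 of [20] almost surely, for a wider range of $\lambda_n$, and without the assumed rate, ergodicity or second-order identifiability.

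The remaining condition $K_*=K_0$ is necessary, and it can fail. For binary responses without regressors, a state with an intermediate success probability can be replaced by two states carrying the extreme ones. Hence $K_*\le2$ when a three-state model is fitted with $K\ge4$.

**Remark 2.** We treat $\pi$ as a free parameter, as the algorithm of [20] does. One may instead constrain $\pi$ to be stationary for $P$. Corollary 1 remains valid if $K_*=K_0$ and the true $K_0$-state chain is stationary with positive initial probabilities. The one change needed is given after its proof.

We next consider sequences of arbitrary length and covariate-dependent transitions. Let $\xi_1,\dots,\xi_{K_0}$ be the distinct true coefficient vectors. Conditions $A_1$–$A_3$ in Appendix A require bounded regressors, at least $2K_0$ support points, and a set $\mathcal I$ of occasions on which the true regimes are visible.

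**Theorem 2.** *Let $\nu=N$ and assume $A_1$–$A_3$. There are constants $c,C>0$, depending only on $a,f,K_0,d,R,C_K$ and the constants in these conditions, with the following property. With probability at least $1-N^{-2}$, for all $\lambda$ such that*

$$C\,\frac{K^2q\log N}{N}\le\lambda^2\le c,$$

*every MPLE satisfies $\hat K=K_0$ and*

$$\frac1N\sum_{(i,t)\in\mathcal I}\ \max_{k\le K_0}\min_{j\le K}\{x_{it}^\top(\xi_k-\hat\beta_j)\}^2\le C\,\frac{K^2q\log N}{N}.$$

**Remark 3.** Theorem 2 includes a single long sequence. It allows $K$ and $q$ to grow as long as $K^2q=o(N/\log N)$, so no prior bound on $K_0$ is needed asymptotically. For fixed $K$ and $q$, the state-specific linear predictors are estimated at the rate $(\log N/N)^{1/2}$. Remark 3 of [20] anticipated a root-$n$ rate, and this confirms it for the linear predictors up to the logarithm.

## 3. Choice of Tuning Parameters

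We now show that the lower end of (4), and the separation it entails, cannot be improved in general. Consider the following *growth model*. The responses are normal with unit variance, $T_i=3$, and $x_{it}=(1,t-1)^\top$. Let $K\ge4$ and let $q$ be even; both may depend on $n$.

Subjects are assigned independently and uniformly to $q/2$ groups. The vector $w_{it}$ consists of the group indicators and their products with $u_{it}=t+U_{it}$, where the $U_{it}$ are independent uniform variables on $(0,1)$. Either link in (1) may be used. Let $\Psi_\varnothing$ be a parameter with all $\beta_k=0$, so that its order is one.

**Theorem 3.** *In the growth model, there is an absolute constant $c>0$ such that the following hold, conditionally on covariates in a set of probability tending to one.*

*(1) Let $K^2q\le n^{3/4}$. Under $\Psi_\varnothing$, with probability tending to one, every MPLE has $\hat K\ge2$, simultaneously for all $\lambda$ with $a\nu\lambda^2\le cK^2q\log n$. This holds for every $C_K\ge0$.*

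*(2) Let $K^2q\le n^{1/3}$. There is a finite family $\mathcal A$ of $K$-state parameters of order two, each with separation $\Delta\ge cK^2q\log n$, such that every estimator $\check K$ satisfies*

$$\Pr\nolimits_{\Psi_\varnothing}(\check K\ne1)+\max_{\Psi\in\mathcal A}\Pr\nolimits_\Psi(\check K\ne2)\ge1-o(1).$$

In this model we may take $L=8$, and $H\asymp K^2q\log n$ for fixed $R$ and $C_K$. Apply Theorem 1 with $z=\log n$ and with $\nu\lambda^2$ a large multiple of $K^2q\log n$. It shows that the MPLE succeeds under $\Psi_\varnothing$, and uniformly over parameters of order two whose separation exceeds a larger multiple of $K^2q\log n$. Both parts of Theorem 3 are therefore matched up to constants.

**Remark 4.** The factor $K^2$ has a simple cause. States with equal coefficients cost no fusion penalty, but they keep separate transition rows. These rows can direct one spurious coefficient vector to about $K^2q$ favorable clusters of observations. Thus a generous upper bound $K$ has a price. In the growth model under $\Psi_\varnothing$, the choice $\nu=n$, $\lambda_n\asymp n^{-1/4}\log n$ of [20] succeeds when $K^2q\ll\sqrt n\log n$. It fails when $\sqrt n\log n\ll K^2q\le n^{3/4}$.

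## 4. Discussion

We have shown that double penalization recovers the order of an RHMM with covariate-dependent transitions, under a separation condition and for sequences of any length. We have also found the worst-case scale of its tuning parameter.

Several limitations remain. First, the results concern global or nearly global maximizers, and we do not prove that the ECM–ITD algorithm of [20] finds one. Second, the dispersion is known and lagged responses are excluded from the covariates. Third, states with the same regression coefficients are counted once, even if their transition rows differ. Finally, the lower bounds use covariate-dependent transitions with unbounded coefficients, and true orders one and two. We do not claim that $K^2q\log N$ is necessary for homogeneous chains or for every true model.

## Appendix A: Regularity Conditions for RHMM

These conditions are used only in Theorem 2. They involve positive constants $A,\kappa,\delta$. Let $Z_{it}=k$ when the true coefficient vector of state $S_{it}$ is $\xi_k$.

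$A_1$. $\|x_{it}\|\le A$ for all $(i,t)$.

$A_2$. The support of $\mu$ has at least $2K_0$ points.

$A_3$. There is a set $\mathcal I$ of at least $\kappa N$ occasions such that, for all $(i,t)\in\mathcal I$ and $k\ne l$,

$$|x_{it}^\top(\xi_k-\xi_l)|\ge\delta,\qquad \Pr\{Z_{it}=k\mid S_{it'}:\ t'<t,\ (i,t')\in\mathcal I\}\ge\kappa .$$

Condition $A_2$ always holds for normal and Poisson responses. The probability bound in $A_3$ holds at all $t\ge2$ if the true transition probabilities are bounded below. For an irreducible aperiodic homogeneous chain, it holds at $t=m+1,2m+1,\dots$ for a suitable $m$. If the $T_i$ are bounded, one occasion per subject suffices, so absorbing states are allowed.

## Appendix B: Proof of Theorems

For any law $Q$ of the hidden array and any $\beta\in(\Theta^+)^K$, define $F_{Q,\beta}$, $\ell(Q,\beta)$ and $D(Q,\beta)$ by the formulas of Section 2. Let $\mathcal Q$ be the set of laws generated by the model. Put $F_0=F_{\Psi_0}$ and $\ell_0=\ell(\Psi_0)$. For $h=(h_1,\dots,h_K)$, put $|h|=\max_k\|h_k\|$.

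The first lemma combines the EM minorization [9] with a quadratic bound [4]. Its second inequality is a version of the standard bound of a gradient by an optimality gap [23]. It replaces the Taylor expansion about the true parameter used in [7, 20, 21], and it holds for every $Q$.

**Lemma 1.** *Fix the data, $Q$ and $\beta\in(\Theta^+)^K$. There is a vector $g$ such that, whenever $\beta+h\in(\Theta^+)^K$,*

$$\ell(Q,\beta+h)\ge\ell(Q,\beta)+\langle g,h\rangle-\tfrac12L\nu|h|^2. \tag{5}$$

*If also $\tau>0$ and $\beta-\tau h\in(\Theta^+)^K$, then*

$$\ell(Q,\beta)-\ell(Q,\beta+h)\le\frac{\ell(Q,\beta-\tau h)-\ell(Q,\beta)}{\tau}+\tfrac12L\nu(1+\tau)|h|^2. \tag{6}$$

**Proof.** Let $\ell_s(\beta)=\sum_{i,t}\log f(y_{it}\mid x_{it}^\top\beta_{s_{it}})$, and let $\omega(s)\propto Q(s)e^{\ell_s(\beta)}$ be the posterior law. By Jensen's inequality,

$$\ell(Q,\beta+h)-\ell(Q,\beta)\ge\sum_s\omega(s)\{\ell_s(\beta+h)-\ell_s(\beta)\}.$$

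By Taylor's theorem and the definition of $L$, each difference on the right is at least $\langle\nabla\ell_s(\beta),h\rangle-L\nu|h|^2/2$. This gives (5) with $g=\sum_s\omega(s)\nabla\ell_s(\beta)$. Adding (5) for $h$ to $\tau^{-1}$ times (5) for $-\tau h$ gives (6). □

To handle unbounded transition coefficients, we use a consequence of results of Dudley [10] and Sauer [25]: $m$ linear forms on $\mathbb R^j$ produce at most $(m+1)^j$ patterns of positive and nonpositive values.

**Lemma 2.** *Let $Q_u$ be the uniform law on the $K^N$ hidden arrays. There is a finite set $\mathcal Q^\circ\subset\mathcal Q$, with $\log|\mathcal Q^\circ|$ at most an absolute multiple of $K^2q\log N$, such that every $Q\in\mathcal Q$ satisfies*

$$Q\le e\,Q^\circ+e^{-N^2}Q_u\quad\text{for some }Q^\circ\in\mathcal Q^\circ .$$

**Proof.** For both links in (1),

$$\frac1{P_{it}(r,s)}=\prod_{J}\Big(1+\sum_{j\in J}e^{v_j}\Big),$$

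where the sets $J$ partition a family of at most $K$ linear forms $v_j$ in $\gamma$. For the multinomial link, there is one set, consisting of the forms $z_j-z_s$ with $j\ne s$. For the continuation-ratio link, the sets are singletons. Over all $(i,t,r,s)$, at most $NK^3$ forms occur.

Put $M=2N^2$ and $\epsilon=1/(2NK)$, so that $e^{-M}\le\epsilon$. For each form $v$ and each $c\in\epsilon\mathbb Z\cap[-M,M]$, record whether $v>c$. There are at most $9N^8$ such comparisons, each linear in $(\gamma,1)$. They yield at most $(9N^8+1)^{K^2q+1}$ patterns. Choose one representative $\gamma^\circ$ for each pattern.

Let $\gamma$ have representative $\gamma^\circ$, and fix $(i,t,r,s)$. If one of the corresponding forms has $v_j(\gamma)>M$, then $P_{it}(r,s)\le e^{-M}$. Otherwise, for each $j$, the values $v_j(\gamma)$ and $v_j(\gamma^\circ)$ are either both at most $-M$ or within $\epsilon$ of each other. Hence $e^{v_j(\gamma^\circ)}\le e^\epsilon e^{v_j(\gamma)}+e^{-M}$, and

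$$1+\sum_{j\in J}e^{v_j(\gamma^\circ)}\le e^\epsilon(1+|J|e^{-M})\Big(1+\sum_{j\in J}e^{v_j(\gamma)}\Big).$$

Multiplying over $J$ gives $P_{it}(r,s)\le e^{2K\epsilon}P^\circ_{it}(r,s)$. In both cases,

$$P_{it}(r,s)\le\max\{e^{1/N}P^\circ_{it}(r,s),\ e^{-M}\}.$$

This inequality extends to limits of arrays, by passing to a subsequence with a constant pattern.

For the initial distribution, take $\pi_k^\circ\propto\lceil NK\pi_k\rceil$. There are at most $(NK+1)^K$ such distributions, and $\pi_k\le(1+1/N)\pi_k^\circ$. Since $Q(s)$ is a product of $N$ factors in $[0,1]$, we obtain $Q(s)\le\max\{eQ^\circ(s),e^{-M}\}$. Finally, $e^{-M}\le e^{-N^2}K^{-N}$ because $K\le N$. □

The next lemma uses a union bound for Hellinger affinities, as in [3].

**Lemma 3.** *There is an absolute constant $C_1$ such that $G=C_1(H+z)$ satisfies $G\ge2H+1$ and, with probability at least $1-e^{-z}$, the following hold.*

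*(i) $\ell(Q,\beta)\le\ell_0+G$ for all $Q\in\mathcal Q$ and $\beta\in(\Theta^+)^K$.*

*(ii) For every parameter $\Psi$ there is a parameter $\Psi^\circ$ with $\operatorname{ord}(\Psi^\circ)\le\operatorname{ord}(\Psi)$, $|\beta^\circ-\beta|\le(L\nu)^{-1/2}$, and*

$$\ell(\Psi)\le\ell_0+G-2\min\{D(\Psi^\circ),\nu\}.$$

**Proof.** Let $m=\lceil(L\nu d)^{1/2}\rceil$ and $\mathcal G=\Theta^+\cap m^{-1}\mathbb Z^d$. The set $\mathcal N=(\mathcal Q^\circ\cup\{Q_u\})\times\mathcal G^K$ has $\log|\mathcal N|\le C_0H$ for an absolute constant $C_0$. Each element $\psi\in\mathcal N$ satisfies $E(F_\psi/F_0)^{1/2}=e^{-D(\psi)}$. By Markov's inequality and a union bound, with probability at least $1-e^{-z}$,

$$F_\psi/F_0\le\exp\{2(C_0H+z)-2D(\psi)\}\quad\text{for all }\psi\in\mathcal N. \tag{7}$$

Fix data satisfying (7), and take $Q\in\mathcal Q$ and $\beta\in(\Theta^+)^K$. Round each coordinate of $\beta$ at random to an adjacent grid value, with mean error zero, using the same rounding for equal vectors. The error $h$ satisfies $|h|^2\le d/m^2\le1/(L\nu)$. Taking expectations in (5) shows that some outcome $\beta^\circ$ has $\ell(Q,\beta^\circ)\ge\ell(Q,\beta)-1/2$. It has no more distinct vectors than $\beta$, and it lies in $\Theta^K$ if $\beta$ does.

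By Lemma 2,

$$F_{Q,\beta}\le e^{1/2}\big(eF_{Q^\circ,\beta^\circ}+e^{-N^2}F_{Q_u,\beta^\circ}\big).$$

Using (7), $D\ge0$ and $N^2\ge2\nu$, we obtain

$$\ell(Q,\beta)-\ell_0\le2+2(C_0H+z)-2\min\{D(Q^\circ,\beta^\circ),\nu\}.$$

Both claims follow, because $H\ge\log2$. □

**Proof of Theorem 1.** We work on the event of Lemma 3. The argument exploits the closeness of a bounded concave penalty to a counting penalty, an idea familiar from sparse regression [26]. Choose $C_a$ so large that (4) and $\Delta\le\nu$ imply

$$\nu\lambda^2>24LG,\qquad \Delta>(1+aK_0+2a^2L)\nu\lambda^2,\qquad 2a\lambda\le1. \tag{8}$$

Put $\varphi(\pi)=-C_K\sum_k\log(K\pi_k)$, which is nonnegative, and define the excess penalty

$$\mathcal E(\beta)=\sum_{k=2}^Kp_\lambda(\eta_k)-(K_0-1)\bar p .$$

Up to an additive constant, $\tilde\ell=\ell-\varphi-\nu\mathcal E$. Because equal vectors are listed consecutively, $\mathcal E\le0$ at every parameter of order at most $K_0$.

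Let $\Psi^*$ be obtained from $\Psi_0$ by replacing $\pi_{0k}$ with $\pi_k^*=(n\pi_{0k}+1/K)/(n+1)$. Then $F_{\Psi^*}\ge\{n/(n+1)\}^nF_0\ge F_0/e$ and $\varphi(\pi^*)\le C_KK\log(n+1)\le H$. Now let $\Psi$ satisfy $\tilde\ell(\Psi)\ge\sup\tilde\ell-H$. Comparing it with $\Psi^*$ gives

$$\ell(\Psi)\ge\ell_0-G+\nu\mathcal E(\beta). \tag{9}$$

In the following steps, $Q$ stays fixed at its value under $\Psi$, and we omit it from the notation.

*Step 1: $\beta$ contains $K_0$ vectors at mutual distances at least $2a\lambda$.* Suppose not. Take a maximal subset with this separation, and move every vector to its nearest member. The result $\beta+h\in\Theta^K$ has order less than $K_0$, and $|h|\le2a\lambda\le1$.

By (9) and (3), $\ell(\beta)\ge\ell_0-G-aK_0\nu\lambda^2$. Inequality (6) with $\tau=1$, together with Lemma 3(i), gives

$$\ell(\beta+h)\ge2\ell(\beta)-(\ell_0+G)-4a^2L\nu\lambda^2\ge\ell_0-3G-(2aK_0+4a^2L)\nu\lambda^2 .$$

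On the other hand, Lemma 3(ii) gives $\ell(\beta+h)\le\ell_0+G-2\Delta$. Thus $\Delta\le2G+(aK_0+2a^2L)\nu\lambda^2$, contradicting (8).

*Step 2: the gaps.* Call a gap *long* if it is at least $a\lambda$. Mark the $K_0$ vectors of Step 1 in the sorted list. Between two successive marks, the gaps sum to at least $2a\lambda$. By (3), each of these $K_0-1$ stretches contributes at least $\bar p$ to the penalty, and at least $2\bar p$ if it has no long gap. In particular, $\mathcal E(\beta)\ge0$.

By (9), Lemma 3(i) and (8), we have $\nu\mathcal E(\beta)\le2G<\nu\bar p$. Hence every stretch contains a long gap, and there are no more than $K_0-1$ long gaps in all. This proves part (2).

Let $u$ be the total length of the other gaps. Then (3) and (9) give

$$\mathcal E(\beta)\ge\frac{\lambda u}2,\qquad u\le\frac{4G}{\nu\lambda},\qquad \ell(\beta)\ge\ell_0-G. \tag{10}$$

*Step 3: exact fusion.* Let $\Psi$ be an MPLE, and suppose that $u>0$. The long gaps cut the sorted list into $K_0$ blocks. Replace every vector by the first vector of its block. The result $\beta+h\in\Theta^K$ has $|h|\le u$ and $\mathcal E(\beta+h)\le0$. By optimality,

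$$\ell(\beta)-\ell(\beta+h)\ge\nu\mathcal E(\beta)\ge\nu\lambda u/2 .$$

Apply (6) with $\tau=\lambda/(2Lu)$, which is admissible because $\tau|h|\le1$. By Lemma 3(i) and (10), $\ell(\beta-\tau h)-\ell(\beta)\le2G$. Therefore

$$\frac{\nu\lambda u}2\le\frac{4LGu}{\lambda}+\frac{L\nu u^2}2+\frac{\nu\lambda u}4\le\frac{6LGu}{\lambda}+\frac{\nu\lambda u}4 .$$

This yields $\nu\lambda^2\le24LG$, contradicting (8). Hence $u=0$, and each block is constant. Together with Step 1, this gives $\hat K=K_0$.

Finally, the MPLE has $\mathcal E=0$, whereas every parameter of order at most $K_0$ has $\mathcal E\le0$. So the MPLE maximizes $\ell-\varphi$ among those parameters. □

**Proof of Corollary 1.** We may take $\Psi_0$ to be a representation of the true law with order $K_*$. Let $\rho(X_i,\Psi)$ be the Hellinger affinity between the laws of subject $i$'s responses under $\Psi_0$ and $\Psi$. It lies in $(0,1]$ and is continuous in $\Psi$ by Scheffé's lemma. Moreover,

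$$D(\Psi)\ge\sum_{i=1}^n\{1-\rho(X_i,\Psi)\}.$$

The parameters of order less than $K_*$ form a compact set. On this set, $E\{1-\rho(X_1,\Psi)\}$ is continuous and, by the definition of $K_*$, positive. For bounded functions that are continuous in a compact parameter, the strong law of large numbers holds uniformly [16]. Hence $\liminf\Delta/n>0$ almost surely.

By the moment condition, $L$ can almost surely be taken bounded, and then $H=O(\log n)$. Thus, for almost every covariate sequence, (4) holds with $z=2\log n$ for all large $n$. Theorem 1 and the Borel–Cantelli lemma complete the proof. □

For Remark 2, choose $\Psi^*$ differently. Split each true state into copies that share its initial and incoming probabilities equally and keep its outgoing probabilities. This parameter is stationary and has density $F_0$. Also $\varphi(\pi^*)\le C_KK\log(1/\min_k\pi_{0k})\le H$ for large $n$. Steps 1–3 change only $\beta$, so they respect the constraint.

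The next lemma follows the first-order identifiability argument of Chen [6]. It uses a classical bound [24, Part V]. If the $\theta_k$ are distinct and the $P_k$ are nonzero polynomials, then $\sum_kP_k(y)e^{\theta_ky}$ has at most $\sum_k(\deg P_k+1)-1$ real zeros.

**Lemma 4.** *Assume $A_2$, and fix $B,\kappa,\delta>0$. Let $g=\sum_{k\le K_0}\omega_kf(\cdot\mid\theta_k)$ and $g'=\sum_{k\le K_0}\omega'_kf(\cdot\mid\theta'_k)$ be mixtures with all atoms in $[-B,B]$. Suppose that $\omega_k\ge\kappa$ and $|\theta_k-\theta_l|\ge\delta$ for $k\ne l$. Then, for a constant $c_0>0$ depending only on $f,K_0,B,\kappa,\delta$,*

$$1-\int\sqrt{gg'}\,d\mu\ge c_0r^2,\qquad r=\max_k\min_j|\theta_k-\theta'_j| .$$

**Proof.** Otherwise, since $\|g-g'\|_1^2\le8(1-\int\sqrt{gg'}\,d\mu)$, there is a sequence of pairs with $r>0$ and $\|g-g'\|_1/r\to0$. Pass to a subsequence along which all atoms and weights converge. By Fatou's lemma and continuity, the two limiting mixtures agree on the support of $\mu$. Their difference involves at most $2K_0$ exponentials, so $A_2$ and the bound on zeros show that the limiting mixing measures are equal.

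The first limit has $K_0$ distinct atoms with positive weights. After relabeling, we therefore have

$$\epsilon=\max_k\max\{|\theta'_k-\theta_k|,|\omega'_k-\omega_k|\}\to0,\qquad\epsilon\ge r .$$

Along a further subsequence, $(g'-g)/\epsilon$ converges pointwise to

$$\sum_k\big[u_k+\omega_kv_k\{y-b'(\theta_k)\}\big]f(y\mid\theta_k),$$

where $\omega_k$ and $\theta_k$ now denote the limits, and the numbers $u_k,v_k$ are not all zero. By Fatou's lemma, this function vanishes on the support of $\mu$. But it has at most $2K_0-1$ zeros, contradicting $A_2$. □

**Proof of Theorem 2.** Let $\Psi$ have order at most $K_0$, and put $r_{it}(\beta)=\max_k\min_j|x_{it}^\top(\xi_k-\beta_j)|$. We claim that

$$D(\Psi)\ge c_0\sum_{(i,t)\in\mathcal I}r_{it}(\beta)^2, \tag{11}$$

where $c_0$ comes from Lemma 4 with $B=AR\sqrt d$. We use the successive conditioning argument of Le Cam [18].

Discard the responses outside $\mathcal I$. By the Cauchy–Schwarz inequality, this can only increase the affinity. List the remaining responses by subject and then by time, and consider the law of $y_{it}$ given its predecessors in the list.

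Under $\Psi_0$, this law is a mixture of the densities $f(\cdot\mid x_{it}^\top\xi_k)$. Given the states at the preceding listed occasions, $Z_{it}$ is independent of the preceding listed responses. So $A_3$ shows that all weights are at least $\kappa$. Under $\Psi$, the law is a mixture of at most $K_0$ densities $f(\cdot\mid x_{it}^\top\beta_j)$.

By Lemma 4, the conditional affinity is at most $\exp\{-c_0r_{it}(\beta)^2\}$, whatever the values of the predecessors. Integrating out the responses from last to first proves (11).

If $\operatorname{ord}(\Psi)<K_0$, then $r_{it}(\beta)\ge\delta/2$ on $\mathcal I$. Hence $\Delta\ge N\min\{1,c_0\kappa\delta^2/4\}$. By $A_1$, we can take $L$ constant, and $H$ is then at most a constant multiple of $K^2q\log N$. Theorem 1 with $z=2\log N$ gives $\hat K=K_0$ on the stated range.

On the same event, (10) gives $\ell(\hat\Psi)\ge\ell_0-G$, and (8) gives $G<\nu$. The parameter $\Psi^\circ$ that Lemma 3(ii) associates with $\hat\Psi$ therefore has $D(\Psi^\circ)\le G$ and order at most $K_0$. Since $r_{it}(\hat\beta)\le r_{it}(\beta^\circ)+AN^{-1/2}$, inequality (11) yields

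$$\sum_{(i,t)\in\mathcal I}r_{it}(\hat\beta)^2\le2G/c_0+2A^2 .$$

This proves the second assertion. □

**Proof of Theorem 3.** We show that the transition model can search many short runs of observations at once. The logarithmic gain from one search is the Erdős–Rényi phenomenon [12]. Part (2) uses the second-moment method common in scan detection [2].

*Step 1: cells and runs.* Put $J=\lfloor(K-1)/3\rfloor$, which is at least $K/6$, and let $I_j=((j-1)/J,\,j/J)$ for $j\le J$. Cell $(v,r,j)$ consists of the subjects in group $v$ with $U_{i2}\in I_r$ and $U_{i3}\in I_j$. The number of cells is $M=J^2q/2$, and

$$K^2q/72\le M\le K^2q\le n^{3/4}.$$

By Chernoff's bound, every cell has at least $n/(2M)$ subjects, except with probability at most $Me^{-n/(8M)}\to0$. Almost surely, the $U_{it}$ are distinct and are not multiples of $1/J$. Fix covariates with these properties.

Let $m=\lceil(\log n)/5\rceil$ and $B=\lfloor n/(2Mm)\rfloor$. Sort each cell by $U_{i3}$, and form $B$ disjoint runs of $m$ consecutive subjects in it. A *selection* $\sigma$ chooses one run in every cell. The union $A_\sigma$ of the chosen runs contains $Mm\ge K^2q(\log n)/360$ subjects.

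*Step 2: a parameter of order two for each selection.* Take thresholds $c_1<\dots<c_{K-1}$ that avoid the observed values of $u_{it}$. They may depend on the group and on the current state. The deterministic rule

$$\text{move to state }1+\#\{s:c_s<u_{it}\}$$

belongs to the model. It is the limit as $\tau\to\infty$ of $z_s=\tau\sum_{l<s}(u_{it}-c_l)$ for the multinomial link, and of $z_s=\tau(c_s-u_{it})$ for the continuation-ratio link.

For every group and current state, set $c_s=2+s/J$ for $s\le J$. For group $v$ and current state $r\le J$, choose $c_{J+2j-1}$ and $c_{J+2j}$ in $3+I_j$ so that, within cell $(v,r,j)$, they enclose exactly the chosen run. Put all remaining thresholds above $4$. This is possible because $3J\le K-1$.

At occasion 2, a subject with $U_{i2}\in I_r$ enters state $r$. At occasion 3, a subject enters one of the states $J+2,J+4,\dots,3J$ if and only if it belongs to $A_\sigma$. Give these states the coefficient vector $(0,1/2)^\top$, give all other states the vector $0$, and let $\pi$ be uniform.

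The resulting parameter $\Psi_\sigma$ has order two. Because $x_{i1}=(1,0)^\top$, the initial state does not affect the first response. Hence the responses are independent normal variables, with mean one at $(i,3)$ for $i\in A_\sigma$ and mean zero elsewhere. In particular,

$$\ell(\Psi_\sigma)-\ell(\Psi_\varnothing)=\sum_{i\in A_\sigma}(y_{i3}-1/2). \tag{12}$$

We take $c=1/5760$, so that $cK^2q\log n\le Mm/16$.

*Step 3: part (1).* Call a run *good* if its responses $y_{i3}$ sum to at least $m$. Under $\Psi_\varnothing$, the runs are good independently, each with probability $n^{-1/10+o(1)}$. For large $n$, this probability exceeds $n^{-1/9}$, and $B\ge n^{1/5}$. The probability that some cell has no good run is therefore at most $M\exp(-n^{1/5-1/9})\to0$.

Choose a good run in every cell. By (12) and (3),

$$\tilde\ell(\Psi_\sigma)\ge\ell(\Psi_\varnothing)+Mm/2-a\nu\lambda^2-C_KK\log K .$$

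A parameter of order one gives an ordinary linear regression with two coefficients, whatever its transitions. Its objective is therefore at most

$$\ell(\Psi_\varnothing)+W/2-C_KK\log K,$$

where $W\sim\chi^2_2$ is the likelihood ratio statistic of that regression. Since $a\nu\lambda^2\le Mm/16$ and $Mm\to\infty$, with probability tending to one no parameter of order one maximizes (2).

*Step 4: part (2).* Let $\mathcal A$ consist of all $\Psi_\sigma$. The Bhattacharyya divergence between two normal laws with identity covariance is one eighth of the squared distance between their means. Under a parameter of order one, all responses at occasion 3 have the same mean. Hence, for large $n$, the divergence of $\Psi_\sigma$ from every such parameter is at least

$$\frac{Mm}{8}\Big(1-\frac{Mm}{n}\Big)\ge\frac{Mm}{16}.$$

Since $Mm/16\le\nu$, the separation of $\Psi_\sigma$ is at least $cK^2q\log n$.

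Let $\Lambda$ be the average of $F_{\Psi_\sigma}/F_{\Psi_\varnothing}$ over all selections. By (12), it is a product over cells of independent factors. Under $\Psi_\varnothing$, each factor is an average of $B$ independent variables with mean one and second moment $e^m$. Thus

$$E\Lambda^2=\Big(1+\frac{e^m-1}{B}\Big)^M\le\exp(Me^m/B).$$

When $M\le n^{1/3}$, we have $Me^m/B=O(mn^{2/3+1/5-1})\to0$. Therefore $E|\Lambda-1|\to0$. The uniform mixture of the laws in $\mathcal A$ thus approaches the law under $\Psi_\varnothing$ in total variation. Applying this to the event $\{\check K=1\}$ proves part (2). □

## References

[1] P. Ailliot, F. Pène, Consistency of the maximum likelihood estimate for non-homogeneous Markov-switching models, ESAIM: Probability and Statistics 19 (2015) 268–292.

[2] E. Arias-Castro, D. L. Donoho, X. Huo, Near-optimal detection of geometric objects by fast multiscale methods, IEEE Transactions on Information Theory 51 (2005) 2402–2425.

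[3] A. R. Barron, T. M. Cover, Minimum complexity density estimation, IEEE Transactions on Information Theory 37 (1991) 1034–1054.

[4] D. Böhning, B. G. Lindsay, Monotonicity of quadratic-approximation algorithms, Annals of the Institute of Statistical Mathematics 40 (1988) 641–663.

[5] A. Chambaz, A. Garivier, E. Gassiat, A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. Application to order identification, Journal of Statistical Planning and Inference 139 (2009) 962–977.

[6] J. Chen, Optimal rate of convergence for finite mixture models, The Annals of Statistics 23 (1995) 221–233.

[7] J. Chen, A. Khalili, Order selection in finite mixture models with a nonsmooth penalty, Journal of the American Statistical Association 103 (2008) 1674–1683.

[8] Y. Chen, C.-D. Fuh, C.-L. M. Kao, Determine the number of states in hidden Markov models via marginal likelihood, Journal of Machine Learning Research 26(58) (2025) 1–59.

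[9] A. P. Dempster, N. M. Laird, D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, Journal of the Royal Statistical Society: Series B 39 (1977) 1–38.

[10] R. M. Dudley, Central limit theorems for empirical measures, The Annals of Probability 6 (1978) 899–929.

[11] F. Dupont, M. Marcoux, N. Hussey, M. Auger-Méthé, Improved order selection method for hidden Markov models: a case study with movement data, arXiv:2411.18826 (2024).

[12] P. Erdős, A. Rényi, On a new law of large numbers, Journal d'Analyse Mathématique 23 (1970) 103–111.

[13] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, Journal of the American Statistical Association 96 (2001) 1348–1360.

[14] E. Gassiat, S. Boucheron, Optimal error exponents in hidden Markov models order estimation, IEEE Transactions on Information Theory 49 (2003) 964–980.

[15] Y. Hung, Y. Wang, V. Zarnitsyna, C. Zhu, C. F. J. Wu, Hidden Markov models with applications in cell adhesion experiments, Journal of the American Statistical Association 108 (2013) 1469–1479.

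[16] R. I. Jennrich, Asymptotic properties of non-linear least squares estimators, The Annals of Mathematical Statistics 40 (1969) 633–643.

[17] A. Khalili, P. Liu, H. Nguyen, N. Ho, Joint estimation and feature selection in overspecified finite mixture of regressions, arXiv:2610.22851 (2026).

[18] L. Le Cam, Asymptotic Methods in Statistical Decision Theory, Springer, New York, 1986.

[19] L. Lehéricy, Consistent order estimation for nonparametric hidden Markov models, Bernoulli 25 (2019) 464–498.

[20] Y. Lin, X. Song, Order selection for regression-based hidden Markov model, Journal of Multivariate Analysis (2022) 105061.

[21] T. Manole, A. Khalili, Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure, The Annals of Statistics 49 (2021) 3043–3069.

[22] E. F. Mendes, Consistent order selection under non-identifiability and dependence, arXiv:2609.23220 (2026).

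[23] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[24] G. Pólya, G. Szegő, Problems and Theorems in Analysis II, Springer, Berlin, 1976.

[25] N. Sauer, On the density of families of sets, Journal of Combinatorial Theory, Series A 13 (1972) 145–147.

[26] C.-H. Zhang, T. Zhang, A general theory of concave regularization for high-dimensional sparse estimation problems, Statistical Science 27 (2012) 576–593.
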